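\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Lower Bound for All Combinatorial Enumeration Schemes in Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stromberg's algorithms for the nearest point of a polyhedron differ in an enumeration scheme, which lists for each face the larger faces to be tried next. An entry of such a list may release any number of constraints at once. On a simplex with numbered facets a scheme is a combinatorial object, which we fix before the coordinates are chosen. We show that for large $n$ and every scheme there is an $n$-dimensional simplex, and a point, on which the algorithm computes at least $2^{n^{1/25}}$ projections. The bound persists for randomized schemes and for schemes with $n^{1/4}$ bits of memory.
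\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 90C20, 90C60, 68Q17

\section{Introduction}

Fix a full-dimensional polyhedron $\mathcal P\subset\mathbb R^n$ and a point $p\notin\mathcal P$. Suppose that $e$ lies in a face $F$, and consider the segment from $e$ to the projection of $p$ onto the affine hull of $F$. If its last point in $\mathcal P$ differs from $e$, that point is an {\it escape} from $e$ along $F$.

Algorithm 1.1 of Stromberg \cite{S} starts at a point of $\mathcal P$ visible from $p$. It escapes along the smallest face $K$ containing the current point for as long as it can. It then goes through a list of subsets of the constraints tight on $K$, projects $p$ onto the affine space defined by each, and takes the first escape that it finds. Every attempt is one call to a procedure {\it ESC}. The lists, one for each face, form a {\it codimension-$1$ enumeration (C1E) scheme}. The list for $K$ must represent all faces that have $K$ as a facet and is otherwise arbitrary. Termination is proved in \cite{S} for every scheme, and short runs are reported on cubes and simplices. We will show that no choice of scheme improves termination to a polynomial, or even quasi-polynomial, bound on simplices.

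The faces of a simplex with numbered facets are just sets of indices, so a scheme for one $n$-simplex is a scheme for all of them. It costs nothing to allow somewhat more.

\begin{definition}
A {\it rule with $s$ bits of memory} assigns to each face $K$ of the $n$-simplex and each memory state in $\{0,1\}^s$ a list of {\it blocks}. A block is a set of constraints tight on $K$ that are to be released together, and all single constraints must occur. The first block that gives an escape is used. The next memory state is any function of $K$, the old state and that block. A {\it randomized rule} is a probability distribution on rules.
\end{definition}

The C1E schemes are the case $s=0$. No list is consulted twice in a run, so randomized rules include those that toss new coins at every step.

\begin{theorem}\label{main}
For all sufficiently large $n$ there is a probability distribution on pairs $(\mathcal P,p)$, where $\mathcal P$ is an $n$-simplex with numbered facets and $p\notin\mathcal P$, with the following property. For every rule with at most $n^{1/4}$ bits of memory, randomized or not, the algorithm makes at least $2^{n^{1/25}}$ calls to ESC with probability at least $1-2^{-n^{1/25}}$. This holds when the algorithm starts at the visible point on the segment from the barycenter to $p$, and also when it starts at a certain visible vertex.
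\end{theorem}

The closest earlier results concern methods that release one constraint at a time. De Loera, Haddock and Rademacher \cite{DHR} gave an exponential example for one insertion rule in Wolfe's nearest point method. Disser and Mosis \cite{DM} embedded the simplex method in Wolfe's method, and so obtained lower bounds for several more rules, including the least-index and random rules. Disser, Loho, Maat and Mosis \cite{DLMM} treat whole classes of deterministic simplex pivot rules. Their rules use only rankings of the improving indices, which excludes a separate decision for each basis. The bound of Bach, Disser, Huiberts and Mosis \cite{BDHM} holds for all pivot rules, but for the {\it maximization} of a convex function.

Bounds for single releases do not carry over to blocks. From a vertex of a simplex, any face containing that vertex is available in one call, and in our examples the solution is a single escape away from the starting vertex. Moreover a failed call leaves the point where it is, so a scheme can use its list to test for the consequences of a release and avoid them. We know of no earlier superpolynomial bound that covers all schemes.

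It is convenient to work in an orthant. Let $Q$ be a strictly convex quadratic in variables $x_1,\dots,x_{n-1}\ge0$, whose indices we call {\it labels}. For a set $S$ of labels, the {\it target} $\pi_S$ is the minimizer of $Q$ subject only to $x_i=0$ for $i\notin S$. Suppose that the current point is $\pi_S$ and is positive on $S$. A {\it test} of a nonempty block $X$ disjoint from $S$ {\it succeeds} if $\pi_{S\cup X}\neq\pi_S$ and $\pi_{S\cup X}\geq0$ on $X$. A success is followed by a {\it step}. The point moves toward $\pi_{S\cup X}$, and whenever coordinates reach zero they are {\it dropped} and the point turns toward the target of the remaining support. The step ends when the point equals its target.

\begin{lemma}\label{simplex}
For every such $Q$ there are an $n$-simplex $\mathcal P$ and a point $p\notin\mathcal P$ on which the algorithm, from either start in Theorem \ref{main}, carries out this process beginning at $S=\emptyset$. Blocks that contain the one additional tight constraint always fail.
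\end{lemma}

\begin{proof}
Let $A$ be the Hessian of $Q$, let $\kappa_S=\mathbf 1^TA_{SS}^{-1}\mathbf 1$, and put $K=2\max_S\kappa_S$. Choose $\Lambda$ larger than $\sum x_i$ on $\{Q\le Q(0)\}$. For large $\Omega$ consider
$$\widehat Q=Q(x)-\zeta\sum x_i+\tfrac K2(\zeta+\Omega)^2\quad\hbox{on}\quad x\ge0,\ \ \zeta\ge0,\ \ \sum x_i/\Lambda+\zeta/\Omega\le1 .$$
This function is strictly convex, so a linear change of coordinates turns the problem into a nearest point problem on a simplex. The minimizer with $\zeta$ and the variables of $S$ free satisfies
$$\zeta=-\frac{K\Omega-\mathbf 1^T\pi_S}{K-\kappa_S}\in[-3\Omega,-\Omega/2],\qquad \sum x_i=\mathbf 1^T\pi_S+\kappa_S\zeta .$$
Thus $p\notin\mathcal P$, the origin is visible, and blocks that release $\zeta$ fail. From the origin the algorithm follows the orthant process and never meets the last facet.

At the barycenter $\zeta=\Omega/(n+1)$. While $x\neq0$, the target has $\sum x_i\le-c\Omega$ for a constant $c>0$. Each move, including the one that produces the starting point, therefore drops some $x_i$ after a fraction $O(1/\Omega)$ of the segment. It changes $\zeta$ by $O(1)$ and leads away from the last facet. So $x$ vanishes before $\zeta$ does, and the next escape reaches the origin. No list has been consulted up to then.
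\end{proof}

\noindent{\it Remark 1.} As printed in \cite{S}, the algorithm consults no list in the relative interior of a facet, and so can stop too early. On the triangle with vertices $(0,0),(1,0),(0,1)$ and with $p=(0,-\frac12)$, it may go from $(1,0)$ to $(\frac34,\frac14)$ and stop there. Allowing an escape along $\mathcal P$ itself repairs this. Lemma \ref{simplex} holds for either version.

\section{Examples}

In this section we construct the quadratics and prove Theorem \ref{main}. They behave like binary counters. A bit is set when the released variables connect two hidden networks, and lower bits have networks that connect sooner. Setting a bit destroys the progress made on the other bits, and with it nearly all information stored in the support. Small auxiliary variables, called pins, postpone these effects until the step is under way, so that a test cannot detect them.

Counters driven by a race between their bits were used against particular randomized rules by Friedmann, Hansen and Zwick \cite{FHZ}. The networks come from the amplification method of Moore and Shannon \cite{MS} and Valiant \cite{V}. Restarting the analysis from every possible memory state is the device of Borodin and Cook \cite{BC}.

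Throughout, $n$ is large and
$$L=\lceil n^{1/25}\rceil+1,\quad g=\frac1{9L},\quad \tau_i=\frac13+3g(L-i),\quad H=\lceil n^{0.26}\rceil .$$
Let $r$ be least with $2^r\ge2H$. The following form of the amplification result is proved in Appendix 1.

\begin{lemma}\label{net}
There are two-terminal series-parallel networks $G_1,\dots,G_L$, each with at most $N=O(L^{5.3})$ edges, with the following property. If edges are kept independently with probability $\tau$, the terminals of $G_i$ are joined with probability at most $2^{-3L}$ for $\tau\le\tau_i-g$, and at least $1-2^{-3L}$ for $\tau\ge\tau_i+g$.
\end{lemma}

Orient the edges of such a network from source to sink, and for $\eta>0$ set
$$\Phi(t,x)=\min_\varphi\ \tfrac12\sum_e\bigl((\varphi_e-x_e)^2+\eta x_e^2\bigr),$$
where $\varphi$ runs over the real flows of value $t$. This is a quadratic form, so the {\it voltage} $V=\partial\Phi/\partial t$ is linear. Suppose that $\partial\Phi/\partial x_e=0$ on a set $J$ of edges and $x_e=0$ elsewhere. Then $\varphi$ is the electrical flow for resistances $\eta/(1+\eta)$ on $J$ and $1$ off $J$. By induction on the network every current has the sign of $t$, so
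\begin{equation}\label{ohm}
x_e=c_et\ \hbox{ with } c_e>0\ \ (e\in J),\qquad V=\rho t,\quad 0<\rho\le N .
\end{equation}
If $J$ joins the terminals then $\rho\le\eta N$. Otherwise some cut avoids $J$, and $\rho\ge1/N$.

\subsection{The Quadratic}

To a binary word $u$ of length $i-1<L$ we associate the {\it cell} $[u]$ of {\it level} $i$. Two words of this length have the same cell if their last $\min(r,i-1)$ letters agree. Each cell has six {\it units}, in this order: a {\it lock} $y$, a {\it gate} $a$, a {\it gate pin} $h$, two {\it pads} $b_0,b_1$, and a {\it lock pin} $k$. The units of level $i$ have {\it ranks} $6i-5,\dots,6i$. A lock of level $i$ has two {\it sides} $\sigma=\pm1$, each carrying the network $G_i$.

A {\it typing} makes each label one of the following:
\begin{itemize}
\item a {\it copy} of a unit other than a lock;
\item the {\it switch} $x_e$ of an edge of a side, with at most one label for each edge;
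\item a {\it dummy} of a side;
\item {\it junk}.
\end{itemize}
We put $x_e=0$ on edges without a switch. The copies of one unit form a {\it class}, as do the dummies of one side, so a cell has seven classes. The value of a lock is an auxiliary unconstrained variable. The value of any other unit is the sum of its copies.

Large integers $D$ and $B$ and a small $\delta>0$ will be chosen below, in that order. Let $E=\delta^{-6L-1}$ and $\eta=E^{-6L-1}$. For a unit $U$ of rank $j$ let $\epsilon_U=\delta^{6L+1-j}$ and $E_U=E^{6L+1-j}$.

The {\it outputs} of a cell are $o_0=b_0-B^2k$ and $o_1=b_1$, and output $o_\gamma$ of $[u]$ feeds the cell $[u\gamma]$. Let $m=0$ in the cell of level $1$. In any other cell let $m$ be $1$ minus the sum of the outputs that feed it. With $\mu=y+2Bm$, the {\it drives} of the six units are
\begin{align*}
\psi_y&=1-Bm,& \psi_{b_0}&=1-B(1-a-h),\\
\psi_a&=1-B\mu,& \psi_{b_1}&=1-B(2-2y-a-h),\\
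\psi_h&=\epsilon_h-a-2B\mu,& \psi_k&=\epsilon_k(2b_0-1)-y-m .
\end{align*}
Each drive depends only on units of smaller rank. Summing over the cells of level $i$, put
$$Y_{2i-1}=\sum\bigl(y+a+h+(1-B)k\bigr),\qquad Y_{2i}=\sum(o_0+o_1).$$
Let $d_\ell=(-1)^{\lceil\ell/2\rceil}D^{2L-\ell}$ for $0\le\ell<2L$, let $d_{2L}=0$, and define
$$d=d_0+\sum_{\ell=1}^{2L}(d_\ell-d_{\ell-1})Y_\ell .$$
For side $\sigma$ of a lock set
$$t_\sigma=E_y\,y+\sigma d,\qquad \beta_\sigma=\sigma d+\tfrac12-B(2m+y+k).$$
Finally, $Q(x)$ is the minimum over the values of the locks of
\begin{multline}\label{Q}
\sum_{\rm units}\tfrac12E_U(U-\psi_U)^2+\sum_{\rm sides}\Phi(t_\sigma,x)+\sum_{\rm dummies}\tfrac12(x_i-\beta_\sigma)^2\\
+\sum_{\rm copies}\bigl(\tfrac12\eta^2x_i^2-\eta n^ix_i\bigr)+\sum_{\rm junk}\tfrac12(x_i+1)^2 .
\end{multline}
If the quadratic part of (\ref{Q}) vanishes, then so do the copies, switches and junk, next the locks in order of rank, and last the dummies. Hence $Q$ is strictly convex, and all the quantities above are affine functions of $x$.

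\subsection{Targets}

A side is {\it complete} in $S$ if its switches in $S$ join the terminals. A lock is {\it closed} if both sides are complete, and {\it open} otherwise. A unit is {\it present} if it is a closed lock or has a copy in $S$. Until Section \ref{random}, the symbols $O$ and $o$ refer to $\delta\to0$ with $n,D,B$ fixed. There are finitely many typings and supports, so all estimates are uniform.

\begin{lemma}\label{target}
At every target $\pi_S$ the units and voltages are $O(1)$. A unit satisfies $U=\psi_U+O(1/E)$ if it is present, and $U=O(1/E)$ if not. An open lock satisfies
\begin{equation}\label{open}
V_++V_-=\psi_y+o(1),\qquad(\rho_++\rho_-)\,t_\sigma=\psi_y+2\sigma d\rho_{-\sigma}+o(1).
\end{equation}
If a unit has several copies in $S$, the one with the largest label is positive and the others are negative.
\end{lemma}

\begin{proof}
Let $Z\geq1$ be least such that it bounds all units and voltages in absolute value. If $U$ has $q\geq 1$ copies in $S$, stationarity gives $x_i=U/q+(n^i-c)/\eta$, where $c$ is the mean of $n^i$ over these copies. The term for copies in (\ref{Q}) then has derivative $O(\eta Z)$. Units of larger rank have weight at most $E_U/E$, and the terms for sides and dummies have weight $1\le E_U/E$. After division by $E_U$, stationarity therefore reads
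$$U=\psi_U+O(Z/E)$$
for a present unit other than a lock, and
$$y+V_++V_-=\psi_y+O(Z/E)$$
for any lock. For a closed lock, (\ref{ohm}) gives $V_\pm=O(\eta E_yZ)=O(Z/E)$. An open lock has a side with $|t_\sigma|\le NZ$, so $y=O(Z/E)$.

By induction on rank the units are $O(1+Z/E)$. Since $t_+-t_-=2d$, the same bound follows for the flows and voltages of open locks. Thus $Z=O(1)$, which gives the stated estimates. The last assertion holds because the largest $n^i$ exceeds $c$ and all the others are less than $c$.
\end{proof}

It follows that each unit tends, as $\delta\to0$, to a polynomial in $B$ with integer coefficients. This polynomial depends only on which units are present, and does not involve $D$. When we quote exact values at a target we mean these limits. The coefficients of $d$ are multiples of $D$. Choose $D$ larger than $18N^3$, and larger than $2N$ times the absolute value of every coefficient of every possible $m$. Then take $B$ sufficiently large and $\delta$ sufficiently small.

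\begin{lemma}\label{sign}
The coordinates of $\pi_S$ in $S$ are nonzero, and their signs depend only on the types of the labels in $S$. If a lock has no complete side in $S$, all signs remain the same when its switches are retyped as dummies of the same sides.
\end{lemma}

\begin{proof}
Junk is negative, and several copies of one unit are covered by Lemma \ref{target}. A single copy has the sign of its unit, as do the switches of a closed lock. The limit of a present unit other than a pin is $1$ modulo $B$, hence nonzero. Units of smaller rank than $U$ differ from their limits by $o(\epsilon_U)$. So a present pin with limit zero has the sign of $\epsilon_h$ or of $\epsilon_k(2b_0-1)$. The limit of a dummy is half an odd integer.

Consider a switch on side $\sigma$ of an open lock. If the other side is complete, the switch has the sign of $1-Bm$, by (\ref{open}). Otherwise $1/N\le\rho_{-\sigma}\le N$. The switch then has the sign of $\sigma d$ if $d\ne0$ and $\deg d\ge\deg(1-Bm)$, and the sign of $1-Bm$ in the remaining cases. For an open lock $k$ is $0$ or $-m$, so $\beta_\sigma$ has this sign as well.
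\end{proof}

We record the drives in three situations.
\begin{enumerate}
\item[(A)] {\it $m=0$ and the lock is open.} The gate has drive $1$. The gate pin has positive drive just when the gate is absent. The pad $b_0$ has drive $1$ if the gate is present without its pin, and negative drive otherwise. The pad $b_1$ has negative drive. The lock pin has positive drive just when $b_0=1$.
\item[(B)] {\it $m=0$ and the lock is closed.} Then $y=1$. The pad $b_1$ has drive $1$ if the gate and its pin are both absent, and negative drive otherwise. The drives of $a,h,b_0,k$ are negative.
\item[(C)] {\it $m=1$ and the units of the cell before $U$ are absent.} Then $U$ has a negative drive $\psi_U^*$. In order, these numbers are $1-B$, $1-2B^2$, $-4B^2$, $1-B$, $1-2B$, $-1$.
\end{enumerate}

Given $S$, call the cell of level $1$ {\it active}, and call $[u\gamma]$ active if $[u]$ is active and its pad $b_\gamma$ is present. Suppose that the present units of each active cell form one of the sets
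\begin{equation}\label{patterns}
\emptyset,\quad\{h\},\quad\{a\},\quad\{a,b_0\},\quad\{a,b_0,k\},\quad\{y\},\quad\{y,b_1\},
\end{equation}
and that no other units are present. Then the active cells form a chain, with $m=0$ on the chain and $m=1$ off it. Reading $0$ for a gate and $1$ for a closed lock gives the {\it word} of $S$. The {\it height} $\ell$ is the number of present units other than pins, and $d=d_\ell$. The open locks of active cells are {\it waiting}. A side $\sigma$ is {\it live} if $\sigma d_\ell\ge0$, and {\it dead} otherwise.

At such a target the switches of closed locks are positive, and so are the variables on a live side of a waiting lock. The switches on a dead side of a waiting lock are positive if the other side is complete. We call these switches and dummies {\it viable}. All other switches and dummies are negative.

\begin{definition}
A support is {\it admissible} if its units are as in (\ref{patterns}), no unit has two copies in it, and its remaining labels are viable. It is a {\it race} if, in addition, its height is $2L$ and every waiting lock has its lock pin.
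\end{definition}

The empty support is admissible. At the target of an admissible support every unit satisfies
\begin{equation}\label{least}
\psi_U\ge\psi_U^*-o(1),
\end{equation}
as one checks from (\ref{patterns}).

\subsection{Steps}

A successful test at an admissible $S$ is a {\it cut} if it closes a lock whose gate is present in $S$. It is {\it idle} if it makes no new unit present.

\begin{lemma}\label{step}
Let $X$ succeed at an admissible $S$. The step ends at the following admissible subset of $S\cup X$, in which a unit that is kept retains only its largest copy.
\begin{enumerate}
\item[(a)] Suppose that $X$ is not a cut. All units are kept, except a gate pin whose gate or lock has become present. The switches and dummies that are viable for these units are kept, and the others are dropped. The old word is a prefix of the new one.
\item[(b)] Suppose that $X$ is a cut. Let $i$ be the least level at which it closes a lock, and let $u0$ be the prefix of length $i$ of the old word. The units of smaller level and this lock are kept, and all other units are dropped. Thus the new word is $u1$ and the height is $2i-1$. Locks that remain closed keep their switches. All other switches and all dummies are dropped, with one exception: if the pad $b_0$ of $[u]$ is absent from $S$, a waiting lock whose dead side is complete in $S\cup X$ keeps the switches of its live side.
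\end{enumerate}
\end{lemma}

\begin{proof}
A variable that is positive in every target of the step is kept, and the last target is positive on its support. This settles the assertion about copies. Every new unit has positive drive at $\pi_{S\cup X}$, since $X$ succeeds.

(a) Go through the levels in order, using (A)--(C). No inactive cell acquires a unit. Each active cell has one of the sets (\ref{patterns}), unless an old gate pin is joined by its gate or lock. In that case $X$ contains no further new unit of that cell and none of a larger level.

While such a pin remains, at level $i$ say, the target has $Y_{2i-1}=0$ or $Y_{2i-1}=1-2B$. So $d$ has the same sign as before the step. All variables of waiting locks are then positive, the new ones because $X$ succeeds and the old ones because $S$ is admissible. So are all units other than this pin. Once the pin is gone, or if there is none, the units are as in (\ref{patterns}). Live sides of waiting locks then lose nothing, so viability does not change, and (a) follows.

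(b) As in (a), the levels below $i$ follow (\ref{patterns}), and the inactive cells of level $i$ have no units. By (B), the only new unit of $[u]$ is its lock. This lock and the units of smaller level are positive in every target and are kept. By (B) and (C), no other unit is present at the end. It remains to treat the waiting locks of smaller level. Let $\sigma$ be the sign of $d_{2i-1}$, so that $\sigma$ is the live side at the end.

Write $x^0=\pi_S$. Each later point of the step has the form
$$x=\lambda x^0+(1-\lambda)z,$$
where $z$ is a convex combination of the targets used so far and $\lambda$ decreases continuously from $1$. Hence units and voltages are $O(1)$ at $x$, and a unit still present at $x$ satisfies
\begin{equation}\label{path}
U(x)-\psi_U(x)=\lambda\bigl(U(x^0)-\psi_U(x^0)\bigr)+o(1).
\end{equation}

Consider any side. Until it loses a switch, (\ref{ohm}) holds at $z$. Its new switches then equal $(1-\lambda)c_et(z)$, so they vanish together, and no old switch vanishes before them. Once it has no new switches, (\ref{ohm}) holds at $x$ itself. In either case, with $\rho$ the resistance for the current support,
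\begin{equation}\label{side}
|V(x)-\rho t(x)|\le N|t(x^0)|,\qquad t(x)\ge\min(0,t(x^0))\ \hbox{ if a switch remains.}
\end{equation}
In particular a lock that is closed at $x$ has $y\ge-o(1)$. An incomplete side has $t=O(1)$, since it either satisfies (\ref{ohm}) at $x$ or has been incomplete throughout. So a lock that is open at $x$ has $y=o(1)$.

\begin{claim}\label{sweep}
Let $x'$ and $x''$ be the points with $1-\lambda=2/B^2$ and $1-\lambda=2/B$. Then $\sigma d(x')\ge|d_{2i-1}|/2$ and $\sigma d(x'')\le-|d_{2i-2}|/2$.
\end{claim}

\begin{proof}
In the cell $[u]$ we have $y=1-\lambda+o(1)$, so both points occur. While they are present, its other units satisfy $a=1-By$, $b_0=1-B^2y$ and $k=-y$, up to $o(1)$. Thus at $x'$ the gate has value $1-2/B+o(1)$, and $b_0$ and $k$ are absent.

Suppose that a unit of level greater than $i$ is present at $x'$, and take one of least rank, $U$. Then $\psi_U(x')=\psi_U^*+o(1)$. Now (\ref{least}) and (\ref{path}) give $U(x')\le(1-\lambda)\psi_U^*+o(1)$, which contradicts $U(x')\ge-o(1)$. Hence $Y_\ell=o(1)$ for $\ell\ge2i$ from $x'$ on.

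Up to $o(1)$, we have $Y_{2i-1}=1-2/B+2/B^2$ at $x'$. At $x''$ the gate is gone and $Y_{2i-1}=2/B$. The claim follows because $B$ is large.
\end{proof}

Let $\ell$ be the old height and $\Delta=\max(1,|d_\ell|)$. Fix a waiting lock of level less than $i$. By (\ref{open}) it has $|t_\pm(x^0)|\le4N\Delta$, and $V_++V_-=1+o(1)$ along the step. Suppose that $\gamma d(x)\le-D\Delta/2$ for one of its sides $\gamma$. Then that side has no dummy at $x$, for its value would be at most $\beta_\gamma(x)+|\beta_\gamma(x^0)|<0$. If side $-\gamma$ is incomplete, side $\gamma$ has no switch either. Otherwise (\ref{side}) would give
$$V_++V_-\ge D\Delta/N-16N^2\Delta>2 .$$

If the pad of $[u]$ was present, then $\ell\ge2i$ and this applies at both points of Claim \ref{sweep}. Side $-\sigma$ is incomplete at $x'$: if it were complete, side $\sigma$ would be incomplete, and so side $-\sigma$ would be empty. Hence side $\sigma$ is empty at $x''$. At the end side $-\sigma$ has no viable variables, so it is empty too.

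If the pad was absent, then $\ell=2i-1$ and the argument at $x''$ still applies. It removes the dummies of side $\sigma$, and it empties the lock as before unless side $-\sigma$ is complete in $S\cup X$. Suppose that it is. By (C) there are no units of level greater than $i$. The targets therefore have $\sigma d<0$ while the gate remains, and $d=d_{2i-1}$ afterward. The switches of both sides are positive in targets of the first kind, and those of side $\sigma$ alone in targets of the second kind. This is the stated exception.
\end{proof}

A test $X$ at $S$ {\it exposes} a lock if $X$ contains no junk and a side of the lock is complete in $S\cup X$. We make one exception: a lock that is waiting in a race is exposed only by a successful test that closes it. The next lemma is the purpose of the pins.

\begin{lemma}\label{blind}
Let $S$ be admissible.
\begin{enumerate}
\item[(a)] If $S$ is a race, $X$ succeeds if and only if each of its labels is a switch of an active cell, a dummy of a waiting lock, or the largest copy in $S\cup X$ of a unit present in $S$. Every success is idle or a cut.
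\item[(b)] If $S$ is not a race, there is an absent unit $W$, determined by the present units, with the following property. An idle block still succeeds when any one of its labels other than a switch is retyped as a copy of $W$. We call $W$ the {\rm wanted} unit.
\item[(c)] If a test does not expose a given lock, its success and the resulting support are unchanged when the switches of that lock are retyped as dummies.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $X$ closes a waiting lock, its cell has $y=1$, $a=1-B$, $b_0=1-B^2$ and $k=-1$. The outputs, the contribution to $Y_{2i-1}$ and the sum $y+k$ are then the same as for an open lock. Among any other new units, the one of least rank is negative by (A)--(C). If there are none, then $d=0$ and every $m$ is unchanged, which gives the criterion.

(b) At odd height take the missing pad. This replaces $d_{2i-1}$ by $d_{2i}$, which has the same sign or is zero. At even height below $2L$ take the gate pin of the last active cell, or its gate if that pin is present. At height $2L$ take the first missing lock pin. In these cases $d$ is unchanged. In every case $W$ has positive drive and viable variables remain positive.

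(c) A test with junk fails under both typings. If no side of the lock is complete, use Lemmas \ref{sign} and \ref{step}. If the lock is waiting in a race, success is decided by (a). An idle step then keeps all of its variables, and a cut that does not close it drops them all.
\end{proof}

\subsection{Random Typings}\label{random}

From now on asymptotic notation refers to $n\to\infty$. Give all edges of all sides distinct labels, chosen uniformly at random. Independently make each other label junk with probability $\frac12$, and otherwise put it in a uniformly random class. Together with Lemma \ref{simplex}, this defines the distribution of Theorem \ref{main}. It suffices to consider one deterministic rule.

There are $\Theta(LH)=\Theta(n^{0.3})$ cells and $o(n)$ switches, so a class has expected size $M=\Theta(n^{0.7})$. We use Hoeffding's inequality \cite{Ho}: a sum of $q$ independent variables in $[0,1]$ deviates from its mean by $s$ or more with probability at most $2e^{-2s^2/q}$. Except with probability $e^{-\Omega(n^{0.2})}$, every class and every side has $M+O(n^{0.6})$ labels. The {\it density} of a side in a set is the fraction of its labels, switches and dummies together, that lie in the set.

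A {\it configuration} consists of an admissible support, the types of its labels, and a memory state. It is {\it small} if it has at most $2LN+3L$ labels. Since $LN=O(n^{0.252})$, there are $2^{o(H)}$ small configurations. Divide the run into {\it phases}, a new phase beginning after each cut. By Lemma \ref{step} every phase begins at a small configuration. When we run the rule from a given configuration, we condition on the types that it specifies and stop after $T=2^{L-1}$ tests.

\begin{lemma}\label{balance}
Except with probability $e^{-\Omega(n^{0.2})}$, the following holds for each of the first $T$ tests $X$ of the run that contains no junk, where $S$ is the current support. If $S$ is a race, the densities of the sides of waiting locks, in $S$ and in $S\cup X$, all lie within $g$ of one another. Every other side, and every side if $S$ is not a race, has density at most $g$ in $S\cup X$.
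\end{lemma}

\begin{proof}
Condition on the labels of the switches, and consider the phase that begins at a fixed small configuration. Call a label {\it fresh} if it is not a switch, is not in the initial support, and has not occurred in an earlier successful test of the phase.

We first bound the number of fresh labels in a test. Generate each type from a random class and a fair coin that decides whether the label is junk instead. Condition on the classes and on the results of all tests so far. The coins of the fresh labels are then conditioned only on the event that certain sets contain junk, which is an increasing event. By Harris's inequality \cite{Ha}, an increasing and a decreasing event in a product of coins are nonpositively correlated. So a test with more than $H$ fresh labels is free of junk with probability at most $2^{-H}$. We may assume that this never happens, for any small configuration.

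Next we bound the progress made before a race begins. Fix a word $w$ and a unit $W$, and put $q=14LH$. Let $\mathcal B$ be the set of typings for which the phase has $q$ idle successes containing fresh labels, all made while the word is $w$ and $W$ is wanted. For $\omega\in\mathcal B$, choose the least fresh label in each of the first $q$ such blocks. These labels lie in at most $7L$ classes, which are determined by $w$. By Lemma \ref{step}(a), no copy of $W$ has been in the support during the phase up to the last of these blocks. Retype any $H$ of the chosen labels as copies of $W$. The resulting typing $\omega'$ has the same probability as $\omega$.

We claim that $\omega$ and the retyped set can be recovered from $\omega'$ and a suitable list of $H$ of those classes. Simulate the phase. Whenever a test would succeed and contains a copy of $W$, give that label the next class on the list and evaluate the test again. Stop when the list is exhausted.

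To see that this works, assume that the simulation has so far followed the run under $\omega$ and has only restored retyped labels. If the next test succeeds under $\omega$, it contains no true copy of $W$. It contains at most one label that is still retyped, namely the one chosen from it. In that case it still succeeds, by Lemma \ref{blind}(b), and the label is restored. If the test fails under $\omega$ but would now succeed, it must contain a retyped label. This is its only copy of $W$, by Lemma \ref{target}. So the label is restored and the test then fails. This proves the claim, and therefore
$$\Pr(\mathcal B)\le(7L)^H\Big/\binom{q}{H}\le2^{-H}.$$
We may assume that none of these events occurs, for any small configuration, $w$ or $W$.

A phase has at most $4L+1$ successes that are not idle, and $w$ and $W$ are constant between them. Hence only $O(LqH)=O(n^{0.6})$ fresh labels are released before a race begins. Since $n^{0.6}=o(gM)$, this proves the lemma outside races. It also shows that a race begins with $O(n^{0.6})$ labels. Dummies released during a race belong to waiting locks and stay in the support until the race ends. So a test without junk adds $O(n^{0.6})$ labels to any side, and the sides of locks that are not waiting have density $o(g)$.

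Finally, fix any race configuration with $O(n^{0.6})$ labels and two sides of its waiting locks. Condition on all types, except for the division of the remaining dummies of these two sides between them. By Lemma \ref{blind}(a) the order in which those dummies are released is now determined, while their sides are given by independent fair coins. The two counts differ by more than $gM/2$ at some time during the first $3M$ releases with probability $e^{-\Omega(g^2M)}=e^{-\Omega(n^{0.62})}$. There are only $e^{O(n^{0.6}\log n)}$ such configurations, and the lemma follows.
\end{proof}

A rule can remember a few networks and treat them specially. We show that it cannot do so for many locks of one level. A test $X$ at $S$, free of junk, {\it errs} for a lock of level $i$ if, in $S$ or in $S\cup X$, some side is complete with density at most $\tau_i-g$, or incomplete with density at least $\tau_i+g$. A lock is {\it bad} for a configuration if, in the run from that configuration, some test errs for it and no earlier test exposes it.

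\begin{lemma}\label{bad}
Except with probability $2^{-L}$, the following hold. No lock is bad for the initial configuration. For each level $i$, and each small configuration with no label of level $i$, fewer than $H/L$ locks of level $i$ are bad.
\end{lemma}

\begin{proof}
Fix the configuration and the level. Condition on everything except the placement of the switches of level $i$ among the labels of their sides. These placements are independent and uniform. A uniform subset of density $\tau$ is a binomial subset conditioned on its most likely size, an event of probability at least $1/n$. By Lemma \ref{net}, a fixed pair $S,X$ therefore errs for a given lock with probability at most $\varepsilon=4n2^{-3L}$.

Fix distinct locks $v_1,\dots,v_q$ and times $\theta_1\le\dots\le\theta_q\le T$. Suppose that, for each $j$, test $\theta_j$ errs for $v_j$ and no earlier test exposes $v_j$. Then none of $v_j,\dots,v_q$ is exposed before time $\theta_j$. By Lemma \ref{blind}(c), the pair $S,X$ at that time is the same as in the run in which the switches of these locks are retyped as dummies. That run does not depend on their placements. Revealing the placements of the other locks and then those of $v_1,v_2,\dots$ in turn, we find that the supposition has probability at most $\varepsilon^q$.

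Thus there are $q$ bad locks with probability at most $(2^rT\varepsilon)^q\le2^{-3Lq/2}$. Take $q=1$ for the initial configuration and $q=\lceil H/L\rceil$ for the others, and sum over levels and configurations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
With probability at least $1-2^{-n^{1/25}}$, all classes are nonempty and the conclusions of Lemmas \ref{balance} and \ref{bad} hold. Assume this, and suppose that the run ends after fewer than $T$ tests.

Outside a race, a single copy of the wanted unit succeeds. In a race, an unreleased switch of a waiting lock succeeds. So the last word is $1^L$. By Lemma \ref{step} the word never decreases in lexicographic order. Say that $u$ is {\it reached} when it is a prefix of the current word.

Let $u$ have length $i-1<L$, and let $u^*$ be $u$ without its last $\min(r,i-1)$ letters. If $u^*$ is ever reached, consider the last phase that begins no later than the first such time. Call $u$ {\it faulty} if the lock of $[u]$ is bad for the configuration at which this phase begins. If $u^*$ is empty, this is the initial configuration, so $u$ is not faulty. Otherwise the word of this configuration is a prefix of $u^*$, and it has no label of level $i$. The $2^r$ words $u$ with a given $u^*$ have distinct cells, so a fraction at most $1/(2L)$ of them are faulty. Hence at least $2^{L-1}$ words of length $L$ have no faulty proper prefix. We show that each such word $w$ is reached. This requires at least $T$ steps and gives the desired contradiction.

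Suppose that $w$ is not reached. Then there is a first test $\theta$ after which the word has a prefix $u1$ such that $u0$ is a prefix of $w$. For any proper prefix $v$ of $w$ that is reached by the end of this step, consider the tests from the beginning of the phase attached to $v^*$ through $\theta$. Every race among them has a word extending $v^*$. Indeed, a race that came before $v^*$ was reached could change its word only by beginning a later phase.

Since $v$ is not faulty, none of these tests errs for the lock of $[v]$, up to and including its first exposure. At a first exposure a complete side therefore has density greater than $\frac13-g$. By Lemma \ref{balance} the lock is then waiting in a race. So a first exposure is a cut that closes this lock, made in a race whose word extends $v0$. After it the word never extends $v0$ again.

Apply this first to $v=u$, of length $i-1$. The test $\theta$ closes the lock of $[u]$, and an earlier exposure would contradict the choice of $\theta$. So $\theta$ is made at a race $S$ whose word $w'$ extends $u0$, and the sides of this lock have density greater than $\tau_i-g$ in $S\cup X$.

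The word $w'$ precedes $w$. Hence there is a word $v$ extending $u0$ such that $v0$ is a prefix of $w'$ and $v1$ is a prefix of $w$. The lock of $[v]$ has a level $j>i$, is waiting, and has not been exposed before $\theta$. One of its sides is incomplete in $S$. By Lemma \ref{balance} that side has density at least $\tau_i-2g\ge\tau_j+g$. Thus $\theta$ errs for this lock and $v$ is faulty, a contradiction.

The run therefore has at least $T\ge2^{n^{1/25}}$ tests, each of which is a call to {\it ESC}.
\end{proof}

\noindent{\it Remark 2.} The theorem counts all calls to {\it ESC}. If the lists have polynomial length, as those of the simple enumerator of \cite{S} do on a simplex, the number of escapes is also $2^{\Omega(n^{1/25})}$. We make no claim about schemes that are computed from the coordinates of $\mathcal P$ or $p$, or that read the multipliers. Some restriction is necessary for these examples, since the support of the solution is a successful block at $S=\emptyset$. The simplices are extremely ill-conditioned, and the exponent $1/25$ has not been optimized.

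\bigskip
\noindent\textbf{Appendix 1.} Proof of Lemma \ref{net}

\medskip
Let $f(\tau)$ be the probability that a network joins its terminals, and let $\alpha=(\sqrt5-1)/2$. Adding one edge in series or in parallel replaces $f$ by $\tau f$ or by $\tau+(1-\tau)f$. At $\tau=\tau_i$ these two maps contract by a factor of at most $2/3$, and their images cover $[0,1]$. So some network with $O(\log L)$ edges has $|f(\tau_i)-\alpha|\le g/100$. The inequality $f'\ge f(1-f)/(\tau(1-\tau))$ of \cite{MS} then gives
$$f(\tau_i-g)\le\alpha-g/2,\qquad f(\tau_i+g)\ge\alpha+g/2 .$$

Following \cite{V}, put two copies of the network in series, and two such chains in parallel. This multiplies the size by $4$ and replaces $f$ by $F(f)=1-(1-f^2)^2$. The fixed points of $F$ in $[0,1]$ are $0,\alpha,1$, and $F'(\alpha)=4\alpha^2>1.527$. After $\log L/\log1.527+O(1)$ repetitions the two probabilities are within $1/8$ of $0$ and $1$. Since $F(f)\le2f^2$ and $1-F(f)\le4(1-f)^2$, another $\log_2L+O(1)$ repetitions bring them within $2^{-3L}$. The final size is $O(L^{3.28}L^2\log L)=O(L^{5.3})$. Monotonicity of $f$ gives the statement for the remaining values of $\tau$. \qed

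\end{document}
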